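# An elementary proof of the global law behind rotational invariant estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun, Allez, Bouchaud and Potters used replicas to compute the limiting resolvent of a large symmetric matrix corrupted by additive, multiplicative or Information-Plus-Noise perturbations. From this global law they obtained the eigenvector overlaps and the optimal rotational invariant estimator. We give an elementary proof of the law. For the two models with Haar eigenvectors, the probabilistic input is a single symmetry: if two eigenvalues of the signal are equal, their eigenplane can be turned by 45 degrees. The proof needs no integration by parts, concentration of measure, moment expansion or free probability. It allows multiplicative noise with eigenvalues of both signs, and it extends to unbounded spectra.

## I. Introduction

A recurring task in high-dimensional statistics is to recover a symmetric $N\times N$ matrix $C$ from a noisy version $M$. When nothing is known about the eigenvectors of $C$, it is natural to keep those of $M$ and adjust only the eigenvalues. The result is called a rotational invariant estimator (RIE). The best adjustment depends on the overlaps between the two eigenbases, which are encoded in the resolvent $G(z)=(z-M)^{-1}$.

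Bun, Allez, Bouchaud and Potters [1] found the large $N$ limit of $G(z)$, as a matrix, for three noise models. This *global law* is their main result, and their formulas for the overlaps and the RIE are read off from it. Their derivation uses replicas and is not rigorous.

Rigorous versions exist. Sample covariance matrices were treated by Ledoit and Péché [2], with a short proof for Gaussian samples in [3], and the Information-Plus-Noise model in [4], [5]. For free operators the law is the subordination theorem of Voiculescu and Biane [6], [7], applied to denoising in [8]. For matrices with Haar eigenvectors, the standard route goes back to Pastur and Vasilchuk [9], [10]. One differentiates along the group to get a Schwinger–Dyson identity, and then bounds fluctuations in order to factorize the expectations in it. The closest results to ours are the matrix subordination theorems of Kargin [11] and of Belinschi, Bercovici, Capitaine and Février [12], which use concentration on the group for the second step. Much finer local laws appear in [13], [14]. For positive definite sums, Çakmak and Opper [15] recently gave a different proof through an iterative dynamics.

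We replace both steps of the standard route by one observation. Suppose that two eigenvalues $c_i,c_j$ of $C$ are equal. Turning their eigenplane by 45 degrees preserves the law of $M$, so

$$G_{jj}-G_{ii}\ \text{ has the same law as }\ 2G_{ij}.$$

Now $G_{ij}$ is small for most $j$, simply because $\sum_j|G_{ij}|^2\le|\mathrm{Im}\,z|^{-2}$. If $c_i\ne c_j$, we make them equal by a rank-one change, whose effect on $G$ is explicit. This compares the diagonal entries of $G$ within a single sample, so there is no expectation to factorize. Using the comparison in the eigenbasis of the signal and in that of the noise gives a scalar equation. Its solution is unique, and self-averaging follows.

The relation obtained in this way (Lemma 1) is a samplewise form of the identity of [9]. The ratio of traces used below as an approximate self-energy, and the use of both eigenbases, also come from that line of work. The link between diagonal fluctuations and off-diagonal entries under local rotations is familiar in the study of eigenstate thermalization [16]. We have not seen it used to prove the global law. For the third model, which is Gaussian, we use the classical Schur complement argument.

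Section II relates the resolvent to the overlaps. Section III states the global law, and Section IV derives the optimal RIE. Appendix A recalls the transforms, **Appendix B contains the whole proof**, and Appendix C extends it to unbounded spectra.

**Conventions.** We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, $\|\cdot\|$ for the operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. As in [1], $z$ lies in the lower half-plane $\mathbb C^-$, and $\eta=-\mathrm{Im}\,z$. We work in an eigenbasis of the signal, so $C=\mathrm{diag}(c_1,\dots,c_N)$.

## II. Estimators, eigenvector overlaps and the resolvent

### A. The oracle estimator and the overlaps

Let $\lambda_k$ and $u_k$ be the eigenvalues and eigenvectors of $M$. Among the matrices $\sum_k\xi_ku_ku_k^\top$, the closest to $C$ in Frobenius norm has the *oracle* eigenvalues

$$\hat\xi_k=\sum_i\langle u_k,e_i\rangle^2c_i .$$

Following [2], [8], we collect the overlaps in the probability measure

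$$\nu_N=\frac1N\sum_{k,i}\langle u_k,e_i\rangle^2\,\delta_{(\lambda_k,c_i)} .$$

Its marginals are the empirical spectral distributions of $M$ and $C$.

### B. From the resolvent to the overlaps

Suppose that $\|C\|$ is bounded and that these marginals converge to $\mu_M$ and $\mu_C$. Suppose also that $G_{ii}(z)$ approaches $\gamma(z,c_i)$ uniformly in $i$, with $\gamma$ continuous in $c$, as in Theorem 1 below. For bounded continuous $f$ we then have, in probability,

$$\int\frac{f(c)}{z-\lambda}\,d\nu_N=\mathrm{tr}\,f(C)G(z)\longrightarrow\int f(c)\gamma(z,c)\,d\mu_C(c).$$

These integrals determine a measure, and the marginals are tight. Hence $\nu_N$ converges weakly in probability to a deterministic $\nu$. For $\mu_C$-almost every $c$, the function $\gamma(\cdot,c)$ is the Stieltjes transform of the law of $\lambda$ given $c$ under $\nu$.

Write $g_M(\lambda-i0)=h(\lambda)+i\pi\rho(\lambda)$ for the boundary value of the Stieltjes transform of $\mu_M$. All boundary formulas below hold for almost every $\lambda$ with $\rho(\lambda)>0$. The limiting overlap $\mathcal O(\lambda,c)$ is the density of the absolutely continuous part of that conditional law, divided by $\rho$. By Stieltjes inversion,

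$$\mathcal O(\lambda,c)=\frac{\mathrm{Im}\,\gamma(\lambda-i0,c)}{\pi\rho(\lambda)}. \tag{II.1}$$

Let $F(\lambda)=\mathbb E_\nu[c\mid\lambda]$. Then $N^{-1}\sum_k\hat\xi_k\delta_{\lambda_k}$ converges to $F\,d\mu_M$. For bounded continuous $f$, the loss $\mathrm{tr}(C-f(M))^2$ converges to $\int(c-f(\lambda))^2d\nu$, and this integral is minimized by $F$. So $F$ is the optimal shrinkage function, and inversion gives

$$F(\lambda)=\frac1{\pi\rho(\lambda)}\lim_{z\to\lambda-i0}\mathrm{Im}\int c\,\gamma(z,c)\,d\mu_C(c). \tag{II.2}$$

The order of limits, $N\to\infty$ and then $\eta\to0$, is that of [1]. Thus (II.1) and (II.2) describe overlaps and oracle eigenvalues averaged over small spectral windows.

## III. The global law and the overlaps

Let $B$ and $C$ be deterministic real symmetric matrices whose spectral distributions converge weakly to $\mu_B$ and $\mu_C$. Assume that $\|B\|,\|C\|\le K$; Appendix C removes this bound. Let $U$ be Haar distributed on the orthogonal group and put $W=UBU^\top$. The three models are:

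- **(a)** $M=C+W$.
- **(b)** $M=\sqrt C\,W\sqrt C$, where $C\ge0$ and neither $\mu_C$ nor $\mu_B$ equals $\delta_0$.
- **(c)** $M=T^{-1}(A+\sigma X)(A+\sigma X)^\top$, where $A$ is a deterministic $N\times T$ matrix, $C=AA^\top/T$, the entries of $X$ are independent standard Gaussians, and $N/T\to q<\infty$.

**Theorem 1 (global law).** *In each model the spectral distribution of $M$ converges weakly in probability to a deterministic $\mu_M$. For every $z\in\mathbb C^-$,*

$$\max_{i,k}\big\|G_{ik}(z)-\delta_{ik}\,\gamma(z,c_i)\big\|_2\longrightarrow0,\qquad g_M(z)=\int\gamma(z,c)\,d\mu_C(c), \tag{III.1}$$

*where*

$$\begin{aligned}
\text{(a)}\quad&\gamma=\frac1{z-c-r(z)}, && r=\mathcal R_B(g_M);\\
\text{(b)}\quad&\gamma=\frac1{z-c\,r(z)}, && r=\mathcal R_B\Big(\int c\,\gamma\,d\mu_C\Big);\\
\text{(c)}\quad&\gamma=\frac1{zZ-\sigma^2(1-q)-c/Z}, && Z=1-q\sigma^2g_M .
\end{aligned}$$

*In (a) and (b), $r$ is analytic on $\mathbb C^-$ with $\mathrm{Im}\,r\ge0$. The equation for $r$ holds for large $|z|$, where $\mathcal R_B$ is defined. In (b), if $\mu_B$ has nonzero mean, it gives $1/r=\mathcal S_B(zg_M-1)$.*

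*Matrix form.* Changing the sign of one coordinate preserves the law of $M$. Hence $\mathbb EG$ is diagonal, and the entries $G_{ik}$ with $i<k$ are orthogonal in $L^2$. So (III.1) implies

$$\|\mathbb EG(z)-\gamma(z,C)\|\to0,$$

which is the form stated in [1]. It also implies $\|x^\top(G-\gamma(z,C))y\|_2\to0$ for all deterministic unit vectors $x,y$.

*Almost sure convergence.* A 1-Lipschitz function on $SO(N)$, for the Frobenius distance, deviates from its mean by $\varepsilon$ with probability at most $2e^{-aN\varepsilon^2}$, with $a>0$ universal [17, Thm. 5.17]. The entries of $G$ are uniformly Lipschitz in $U$, which may be taken in $SO(N)$. Borel–Cantelli therefore makes the entrywise convergence almost sure. Gaussian concentration does the same in (c). This optional upgrade is our only use of concentration.

*Random spectra.* If $B$ is random, independent of $U$, and satisfies the hypotheses almost surely, we condition on it. This covers GOE and Wishart noise and, with Appendix C, the elliptical and Student examples of [1].

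### A. Free additive noise

With $Z=z-\mathcal R_B(g_M)$, the law reads $\mathbb EG(z)\simeq(Z-C)^{-1}$. Write $r(\lambda-i0)=\alpha+i\pi\rho\beta$. Then (II.1) gives

$$\mathcal O(\lambda,c)=\frac{\beta}{(\lambda-c-\alpha)^2+\pi^2\beta^2\rho^2}.$$

### B. Free multiplicative noise

With $Z=z/r=z\,\mathcal S_B(zg_M-1)$, the law reads $z\,\mathbb EG(z)\simeq Z(Z-C)^{-1}$. Defining $\alpha,\beta$ from $r$ in the same way, we get

$$\mathcal O(\lambda,c)=\frac{c\beta}{(\lambda-c\alpha)^2+\pi^2c^2\beta^2\rho^2}.$$

### C. Information-Plus-Noise matrix

With $Z=1-q\sigma^2(h+i\pi\rho)$, we get

$$\mathcal O(\lambda,c)=\frac{q\sigma^2\,(\lambda+c/|Z|^2)}{|\lambda Z-\sigma^2(1-q)-c/Z|^2}.$$

This agrees with [1] once $\sigma$ is corrected to $\sigma^2$ in the quantity called $\chi_2$ there.

## IV. Optimal rotational invariant estimator

In each model we multiply $\gamma$ by its denominator and integrate against $\mu_C$. This expresses the integral in (II.2) through $g_M$ and the noise alone.

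### A. Free additive noise

Here $\int c\gamma\,d\mu_C=(z-r)g_M-1$, so

$$F(\lambda)=\lambda-\alpha-\beta h .$$

For GOE noise, $r=\sigma^2g_M$ and $F=\lambda-2\sigma^2h$.

### B. Free multiplicative noise

Here $\int c\gamma\,d\mu_C=(zg_M-1)/r$. Writing $1/r(\lambda-i0)=s_1+i\pi\rho s_2$, we obtain

$$F(\lambda)=\lambda s_1+(\lambda h-1)s_2 .$$

For Wishart noise, $r=1-q+qzg_M$, and we recover the formula $F=\lambda/|r|^2$ of [2].

### C. Information-Plus-Noise matrix

Here $\int c\gamma\,d\mu_C=Z\,[(zZ-\sigma^2(1-q))g_M-1]$, so

$$F(\lambda)=(1-q\sigma^2h)\big(\lambda-\sigma^2(1-q)-2q\sigma^2\lambda h\big)+q\sigma^2(1-\varphi),$$

where $\varphi=h\,(\lambda-\sigma^2(1-q))+q\sigma^2\lambda(\pi^2\rho^2-h^2)$.

These are the three shrinkage functions of [1].

## V. Conclusion and open problems

For Haar noise, the global law follows from a rank-one resolvent identity, invariance under plane rotations, and a scalar contraction. The free addition and multiplication laws come out of the proof and are not inputs to it.

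The argument works at fixed $z$. It does not reach the local scales of [13], [14]. Nor does it show that a single $\hat\xi_k$ is close to $F(\lambda_k)$, a refinement that [1] infers heuristically from the window averages. It would be interesting to know whether plane rotations give a short proof of that as well.

## Appendix A. Reminder on transforms

The Stieltjes transform of a probability measure $\mu$ is $g(z)=\int d\mu(x)/(z-x)$. Since $\mathrm{Im}\,g\ge\eta|g|^2$, we have

$$\mathrm{Im}\,(1/g(z))\le\mathrm{Im}\,z\qquad(z\in\mathbb C^-). \tag{A.1}$$

Pointwise convergence to the transform of a probability measure implies weak convergence. By Fatou's theorem, an analytic function on $\mathbb C^-$ with nonnegative imaginary part has finite boundary values almost everywhere.

For compactly supported $\mu_B$, the function $g_B$ is injective near infinity. Its inverse is $1/p+\mathcal R_B(p)$, where $\mathcal R_B$ is analytic near $0$ and $\mathcal R_B(0)$ is the mean of $\mu_B$. If this mean is nonzero, $\mathcal T_B(\omega)=\omega g_B(\omega)-1$ is also injective near infinity, and one sets

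$$\mathcal S_B(t)=\frac{1+t}{t\,\mathcal T_B^{-1}(t)} .$$

Vitali's theorem says that a locally bounded sequence of analytic functions on $\mathbb C^-$ which converges on a nonempty open set converges everywhere, to an analytic limit. We use it in the following form.

**(V)** *Let $f_N$ be random analytic functions on $\mathbb C^-$ with $|f_N|\le2/\eta$. If $\|f_N(z)\|_2\to0$ on a nonempty open set, then the same holds at every $z_0\in\mathbb C^-$.*

To see this, apply Vitali's theorem to $z\mapsto\mathbb E[f_N(z)\overline{f_N(z_0)}]$ and set $z=z_0$.

## Appendix B. Derivation of the global law

We write $X\approx Y$ if $\|X-Y\|_2\to0$ as $N\to\infty$, at fixed $z$ and uniformly in the matrix indices. Put $g_N=\mathrm{tr}\,G$.

### 1. The plane rotation

**Lemma 1.** *Let $V$ be a random complex symmetric $N\times N$ matrix, $N\ge2$, whose law is invariant under orthogonal conjugation. For $D=\mathrm{diag}(d_1,\dots,d_N)$ put*

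$$H(D)=V(I-DV)^{-1}.$$

*Assume that $H(D)$ exists and has norm at most $\kappa$ whenever all $d_i\in[-K,K]$. Set $\Lambda=1+2K\kappa$. Then, for any such $D$, the matrix $H=H(D)$ satisfies, for all $i\neq k$,*

$$\big\|(1+\mathrm{tr}\,DH-d_i\,\mathrm{tr}\,H)\,H_{ii}-\mathrm{tr}\,H\big\|_2\le\frac{3\Lambda^2\kappa}{\sqrt N},\qquad \|H_{ki}\|_2\le\frac{2\Lambda\kappa}{\sqrt{N-1}}. \tag{B.1}$$

*Proof.* Since also $H(D)=(I-VD)^{-1}V$, the matrix $H$ is symmetric and obeys the resolvent identity $H(D')-H(D)=H(D)(D'-D)H(D')$.

Fix $j\ne i$. Let $D'$ be $D$ with $d_j$ replaced by $d_i$, and put $S=H(D')$ and $\delta=d_i-d_j$. Then

$$S_{mn}=H_{mn}+\delta H_{mj}S_{jn}. \tag{B.2}$$

Taking $n=j$ gives $|S_{mj}|\le\Lambda|H_{mj}|$ for every $m$. Taking $(m,n)=(i,i)$, $(j,j)$ and $(j,i)$ gives

$$H_{ii}-H_{jj}-\delta H_{ii}H_{jj}=(1-\delta H_{jj})(S_{ii}-S_{jj})-\delta H_{ij}^2 .$$

Rotations of the plane spanned by $e_i,e_j$ commute with $D'$, so they preserve the law of $S$. The rotation by 45 degrees shows that $S_{ij}$ has the same law as

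$$\tfrac12(e_i+e_j)^\top S\,(e_j-e_i)=\tfrac12(S_{jj}-S_{ii}).$$

Therefore

$$\|H_{ii}-H_{jj}-(d_i-d_j)H_{ii}H_{jj}\|_2\le3\Lambda^2\|H_{ij}\|_2 . \tag{B.3}$$

For $k\notin\{i,j\}$, the rotation by 90 degrees gives $\|S_{ki}\|_2=\|S_{kj}\|_2$. With (B.2) for $(m,n)=(k,i)$, this yields

$$\|H_{ki}\|_2\le2\Lambda\|H_{kj}\|_2 . \tag{B.4}$$

Both inequalities are trivial for $j=i$. Average (B.3) over all $j$ and (B.4) over $j\ne k$. Since each row of $H$ has Euclidean norm at most $\kappa$, Cauchy–Schwarz gives (B.1). ∎

### 2. Additive and multiplicative noise at large $|z|$

Take $B=\mathrm{diag}(b_1,\dots,b_N)$ without loss of generality. Fix $z\in\mathbb C^-$ with $|z|$ large. The constants in $O(\cdot)$ do not depend on $z$ or $N$. To treat both models together, we use the following notation.

| | $\ell(c)$ | $\gamma_s(c)$ | $Q$ |
|---|---|---|---|
| (a) | $1$ | $(z-c-s)^{-1}$ | $G$ |
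| (b) | $c$ | $(z-cs)^{-1}$ | $\sqrt C\,G\sqrt C$ |

We apply Lemma 1 twice. Each time $\|V\|=O(1/|z|)$, so its hypothesis holds by the Neumann series.

*In the eigenbasis of the signal.* Take $D=C$.

In (a), let $V=(z-W)^{-1}$, so that $H=G$. Put $r_N=\mathrm{tr}(WG)/g_N$. Then $1+\mathrm{tr}\,CG=(z-r_N)g_N$, and (B.1) gives

$$(z-c_i-r_N)G_{ii}\approx1 .$$

In (b), let $V=W/z$, so that $H=W(z-CW)^{-1}$ and $\sqrt C H\sqrt C=zG-I$. Put $r_N=\mathrm{tr}H/g_N$. Then $1+\mathrm{tr}\,CH=zg_N$, and (B.1) gives $(z-c_ir_N)H_{ii}\approx r_N$. As $zG_{ii}=1+c_iH_{ii}$, we get

$$(z-c_ir_N)G_{ii}\approx1 .$$

In both cases $zg_N=1+O(1/|z|)$, which justifies dividing by $g_N$. Also $r_N=\mathrm{tr}B+O(1/|z|)$, so $r_N$ lies in the disc $\Delta=\{|s|\le K+1\}$. Together with the off-diagonal bound in (B.1), this gives

$$G_{ik}\approx\delta_{ik}\,\gamma_{r_N}(c_i). \tag{B.5}$$

Put $p_N=\mathrm{tr}\,Q$. Averaging (B.5) with weights $\ell(c_i)$ gives

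$$p_N\approx P(r_N),\qquad P(s):=\int\ell\,\gamma_s\,d\mu_C . \tag{B.6}$$

Here the empirical averages converge uniformly for $s\in\Delta$, by equicontinuity. We also have $\mathrm{tr}\,WQ\approx r_Np_N$. In (a) this is the definition of $r_N$. In (b), $\mathrm{tr}\,WQ=zg_N-1$, and it is the average over $i$ of $(z-c_ir_N)G_{ii}\approx1$.

*In the eigenbasis of the noise.* Take $D=B$, with $V=U^\top(z-C)^{-1}U$ in (a) and $V=U^\top CU/z$ in (b). In both cases $H=U^\top QU$, so (B.1) gives

$$(1+r_Np_N-b_ip_N)H_{ii}\approx p_N .$$

Now $zp_N=\mathrm{tr}\,\ell(C)+O(1/|z|)$ and $\int\ell\,d\mu_C>0$. Hence $\omega_N=r_N+1/p_N$ has modulus of order $|z|$, and $H_{ii}\approx1/(\omega_N-b_i)$. Averaging over $i$ gives $p_N\approx g_B(\omega_N)$. Inverting $g_B$ near infinity, we obtain

$$r_N\approx\mathcal R_B(p_N). \tag{B.7}$$

*The fixed point.* By (B.6) and (B.7), $r_N\approx\Phi(r_N)$ with $\Phi=\mathcal R_B\circ P$. On $\Delta$ we have $P=O(1/|z|)$ and $P'=O(1/|z|^2)$, while $|\mathcal R_B(0)|\le K$. So $\Phi$ maps $\Delta$ into itself and $|\Phi'|\le1/2$. Its fixed point $r=r(z)$ is deterministic, and

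$$|r_N-r|\le2\,|r_N-\Phi(r_N)|\approx0 .$$

With (B.5), this proves the entrywise convergence for large $|z|$, with $r=\mathcal R_B(p)$ and $p=P(r)=\int\ell\gamma\,d\mu_C$.

In (a), $p=g_M$. In (b), $\mathcal T_B(r+1/p)=rp=zg_M-1$. Thus, when $\mathcal S_B$ is defined,

$$\mathcal S_B(zg_M-1)=\frac{1+rp}{rp\,(r+1/p)}=\frac1r .$$

### 3. Extension to every $z\in\mathbb C^-$

Choose indices $i=i(N)$ with $c_i\to c_*\in\mathrm{supp}\,\mu_C$ and $\ell(c_*)>0$. The functions $\mathbb EG_{ii}$ are Stieltjes transforms of probability measures on a fixed compact interval, and they converge for large $|z|$. By Vitali's theorem they converge on $\mathbb C^-$ to another such transform $f$.

The equation $\gamma_{r(z)}(c_*)=f(z)$ now continues $r$ analytically to $\mathbb C^-$, and (A.1) gives $\mathrm{Im}\,r\ge0$. Hence $|\gamma(z,c_i)|\le1/\eta$ for all $i$.

Apply (V) to $G_{ik}-\delta_{ik}\gamma(z,c_i)$ along arbitrary sequences of indices. This gives the entrywise convergence on all of $\mathbb C^-$. Taking the trace gives the convergence of the spectral distribution and the formula for $g_M$. Parts (a) and (b) are proved. ∎

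### 4. Information-Plus-Noise matrix

This part does not use the bound on $\|C\|$. Put $Y=(A+\sigma X)/\sqrt T$. By the invariance of $X$, we may assume that $A/\sqrt T$ is rectangular diagonal with entries $\sqrt{c_i}$, where $c_i=0$ for $i>T$. For $z\in\mathbb C^-$, let $w^2=z$ with $\mathrm{Im}\,w<0$, and set

$$L=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad \Gamma=(w-L)^{-1}.$$

The diagonal blocks of $\Gamma$ are $wG$ and $w(z-Y^\top Y)^{-1}$. Their traces, multiplied by $\sigma^2/T$, are

$$t_1=\sigma^2\tfrac NT\,wg_N,\qquad t_2=t_1+\sigma^2\big(1-\tfrac NT\big)/w .$$

Both have nonnegative imaginary part.

For $i\le\min(N,T)$ let $E=\{i,N+i\}$. Let $\Gamma'$ be the resolvent of $L$ with the rows and columns in $E$ deleted. Let $x,y$ be columns $i$ and $N+i$ of $L$ with the entries in $E$ deleted. Schur's formulas read

$$(\Gamma_{EE})^{-1}=\begin{pmatrix}w-x^\top\Gamma'x&-Y_{ii}-x^\top\Gamma'y\\-Y_{ii}-x^\top\Gamma'y&w-y^\top\Gamma'y\end{pmatrix},\qquad \Gamma_{Ek}=\Gamma_{EE}\begin{pmatrix}x^\top\Gamma'e_k\\y^\top\Gamma'e_k\end{pmatrix}\quad(k\notin E).$$

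The objects $x,y,\Gamma'$ are independent. The vector $x$ lives on the second block and $y$ on the first, with independent centred Gaussian entries of variance $\sigma^2/T$. Given $\Gamma'$, each linear or quadratic form above therefore has variance $O(1/T)$.

Moreover $\Gamma'$, padded with zeros, differs from $\Gamma$ by a matrix of rank at most two and bounded norm. So the block traces change by $O(1)$. It follows that $G_{ik}\approx0$ for $k\ne i$, and

$$(\Gamma_{EE})^{-1}\approx\begin{pmatrix}w-t_2&-\sqrt{c_i}\\-\sqrt{c_i}&w-t_1\end{pmatrix}.$$

Both sides have inverses of norm at most $1/|\mathrm{Im}\,w|$. Hence

$$wG_{ii}\approx\Big(w-t_2-\frac{c_i}{w-t_1}\Big)^{-1}. \tag{B.8}$$

For $i>T$, the same argument with $E=\{i\}$ gives the same conclusions.

Now take $|\mathrm{Im}\,w|$ large, so that $|t_1|\le1$. Averaging (B.8) gives $t_1\approx\Psi(t_1)$, where

$$\Psi(t)=q\sigma^2\int\Big(w-t-\frac{\sigma^2(1-q)}w-\frac c{w-t}\Big)^{-1}d\mu_C(c).$$

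For $|t|\le1$, the integrand is an entry of the inverse of a $2\times2$ matrix as above. Uniformly in $c$, it is $O(|\mathrm{Im}\,w|^{-1})$, with $t$-derivative $O(|\mathrm{Im}\,w|^{-2})$. So $\Psi$ is a contraction of the unit disc, and $t_1$ converges in $L^2$ to its fixed point. By (B.8), $g_N$ also converges to a constant.

This holds on an open set of $z$. Vitali's theorem for $\mathbb Eg_N$, followed by (V), gives $g_N\approx g_M$ on all of $\mathbb C^-$, for some analytic $g_M$. Then

$$w-t_1\approx wZ,\qquad w(w-t_2)\approx zZ-\sigma^2(1-q),$$

and (B.8) becomes (III.1).

Finally, as $z=-i\eta\to\infty$ we have $|z\gamma|\le1$ and $z\gamma\to1$ for each $c$. So $zg_M\to1$, and $g_M$ is the transform of a probability measure. This completes the proof of Theorem 1. ∎

## Appendix C. Unbounded spectra

Model (c) has already been treated without a norm bound. For the other two models, the same plane rotation reduces the entries to traces, and traces are stable under truncation.

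**Proposition 2.** *In (a) and (b), drop the bounds on $\|B\|$ and $\|C\|$. In (b), assume that $\mu_C$ has finite mean. Then Theorem 1 still holds, with the equation $r=\mathcal R_B(p)$ written without inverse functions:*

$$g_B(r+1/p)=p,\qquad p=\int\ell\gamma\,d\mu_C,\qquad z\in\mathbb C^-. \tag{C.1}$$

*Proof.* Whenever $\mathrm{Im}\,r\ge0$, Cauchy–Schwarz gives

$$\mathrm{Im}\,p=\int\ell\,(\eta+\ell\,\mathrm{Im}\,r)\,|\gamma|^2d\mu_C>|p|^2\,\mathrm{Im}\,r .$$

Thus $p\ne0$ and $r+1/p\in\mathbb C^-$. For bounded matrices, (C.1) therefore holds on all of $\mathbb C^-$ by analytic continuation.

*Traces.* Clip the eigenvalues of $B$ and $C$ to $[-K,K]$, and mark the resulting objects with a superscript $K$. For large $N$, the matrix $M-M^K$ has rank at most $\varepsilon_KN$, where $\varepsilon_K\to0$. By interlacing, their spectral distribution functions differ by at most $\varepsilon_K$. Hence $\mu_M^K$ converges to a probability measure $\mu_M$, which is the limiting spectral distribution of $M$. For bounded $f$ we also have

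$$|\mathrm{tr}\,f(C)(G-G^K)|\le2\varepsilon_K\|f\|_\infty/\eta .$$

Since $\mathrm{Im}\,r^K\ge0$, Montel's theorem gives a subsequence of $r^K$ converging to an analytic $r$ or to $\infty$. The second case would give $g_M=0$ in (a) and $g_M=\mu_C(\{0\})/z$ in (b). Neither is the transform of a probability measure. Dominated convergence now gives (C.1) and

$$\mathrm{tr}\,f(C)G\approx\int f\gamma\,d\mu_C\qquad(f\text{ bounded and continuous}). \tag{C.2}$$

In (b), $r$ has no zero. Otherwise $r\equiv0$ by the open mapping theorem, and (C.1) would force $\mu_B=\delta_0$.

Put $Z=z-r$ and $J=\mathbb R$ in (a). Put $Z=z/r$ and $J=[0,\infty)$ in (b). In both cases $Z\notin J$, because $\mathrm{Im}\,r\ge0$.

*Entries.* Let $H=G$ in (a) and $H=W(z-CW)^{-1}$ in (b), and recall that in (b) $\sqrt CH\sqrt C=zG-I$. The part of $H$ indexed by eigenvalues in a fixed compact subset of the interior of $J$ has bounded norm. The proofs of (B.3) and (B.4) used only bounds on the $\{i,j\}$ blocks of $H$ and $S$. So both hold, with a constant $\Lambda$, when $c_i$ and $c_j$ lie in such a subset.

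Choose a continuous $f\ge0$, compactly supported in the interior of $J$, such that

$$\theta=\int\frac{f(c)}{Z-c}\,d\mu_C(c)\ne0 .$$

Any $f$ concentrated near a point of $\mathrm{supp}\,\mu_C$ in that interior will do.

Fix sequences of indices $i\ne k$. First replace $c_i$ and $c_k$ by $1$, which changes none of the limits, and call the resulting matrices $C^0$ and $H^0$. Multiply (B.3) by $f(c_j^0)$ and average over $j$. This gives

$$H^0_{ii}\;\mathrm{tr}\big[f(C^0)\big(I-(I-C^0)H^0\big)\big]\approx\mathrm{tr}\,f(C^0)H^0 .$$

By (C.2), each $H^0_{jj}$ may be replaced in these traces by $1/(Z-c_j^0)$. We obtain $\theta(Z-1)H^0_{ii}\approx\theta$, and likewise for $k$. Averaging (B.4) over the $j\ne k$ with $f(c_j^0)>0$, which form a positive fraction of the indices, gives $H^0_{ki}\approx0$. So on $E=\{i,k\}$ we have $H^0_{EE}\approx I/(Z-1)$.

Now restore $c_i$ and $c_k$. With probability tending to one, the resolvent identity gives

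$$(H_{EE})^{-1}+C_{EE}=(H^0_{EE})^{-1}+I .$$

The right side tends to $ZI$ in probability. Since $(1+|c|)/|Z-c|$ is bounded on $J$, it follows that $H_{EE}-(Z-C_{EE})^{-1}\to0$ in probability, whatever the size of $c_i$ and $c_k$. In (b) this remains true after multiplying by $\sqrt{C_{EE}}$ on both sides. Hence $G_{EE}-\gamma(z,C_{EE})\to0$ in probability. This difference is bounded by $2/\eta$, so it also tends to zero in $L^2$. ∎
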